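# A CONTRACTION PROOF FOR THE MONOTONE EXTENDED LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Mangasarian and Pang on feasible, monotone extended linear complementarity problems with square matrices: the bilinear objective is convex on the feasible region, and the solution set is a nonempty polyhedron. Beyond elementary linear algebra, the proof uses only the contraction principle and the Bolzano–Weierstrass theorem. We also derive their error bound for monotone problems with a nondegenerate solution. Finally, we prove directly that their linear programming algorithm, started at a feasible nonsolution, finds a complementary vertex whenever all Karush–Kuhn–Tucker points are solutions.

**Key words.** Complementarity problems, monotonicity, absolute value equation, contraction principle.

**AMS subject classifications.** 90C33, 47H09

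**1. Introduction.** Mangasarian and Pang [13] introduced the extended linear complementarity problem (XLCP) as a generalization of the horizontal LCP, and Gowda [8] developed its matrix theory further. The principal structural result of [13], Theorem 3.1 there, says that a feasible monotone XLCP with square matrices has a convex bilinear objective and a nonempty polyhedral solution set. Its proof draws on the Frank–Wolfe existence theorem [7], Karush–Kuhn–Tucker (KKT) multipliers, a characterization of column monotone pairs [15], and the structure of the optimal set of a quadratic program [11]. Another route is to reduce the problem to a standard positive semidefinite LCP [15, 16]. One then applies either Cottle's argument [5], which again rests on Frank–Wolfe and KKT, or a pivoting method with a rule for resolving degeneracy [6]. For the standard LCP, Adler and Gale [1] gave a short direct proof of solvability and showed that the solutions form a face of the feasible region. We have seen only the abstract of their report, so our comparison does not extend to the details of its proof.

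Our aim is to prove the full theorem without any of this machinery. We use no optimization problem, theorem of the alternative or pivoting, and we do not need the closedness of finitely generated cones. A change of variables turns the XLCP into a fixed-point equation for a nonexpansive map. We multiply this map by factors increasing to one and take the fixed points of the resulting contractions. If these ran off to infinity, their limiting direction would produce a constant function that is positive at those points and nonpositive at a feasible point.

The ingredients have a history. The change of variables is Minty's [14], and underlies van Bokhoven's modulus method [17]. Broyden [4] used its matrix form, the Cayley transform, in a proof of Farkas' lemma. The resulting absolute value equation is known to be uniquely solvable under a strict norm bound; see [12] and the survey [9]. Approximation by contractions is a device of Browder [3], and normalizing an unbounded sequence is customary in LCP theory [6]. What we offer is the short argument of Proposition 2.2, which combines these ideas to handle the case of norm one, and the resulting proof of Theorem 3.1.

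To fix notation, let $M,N\in R^{m\times n}$ and let $C\subseteq R^m$ be a polyhedron. The feasible region and the solution set of XLCP $(M,N,C)$ are

$$\mathrm{FEA}\equiv\{(x,y)\in R^{2n}_+ : Mx-Ny\in C\},\qquad \mathrm{SOL}\equiv\{(x,y)\in\mathrm{FEA}: x^Ty=0\}.$$

As in [13], we call $(M,N,C)$ a *monotone triple* if $m=n$ and, for all $(x,y),(x',y')\in R^{2n}$,

$$[\,Mx-Ny\in C,\ \ Mx'-Ny'\in C\,]\ \Rightarrow\ (x-x')^T(y-y')\ge 0. \tag{1}$$

Absolute values and inequalities of vectors are componentwise. The symbol $\|\cdot\|$ denotes the Euclidean norm and the matrix norm it induces.

**2. The Associated Absolute Value Equation.** Write $x=s+d$ and $y=s-d$. The constraint $Mx-Ny\in C$ becomes

$$(M-N)s+(M+N)d\in C, \tag{2}$$

and $x^Ty=\|s\|^2-\|d\|^2$. Hence a pair $(s,d)$ satisfying (2) gives a feasible point exactly when $|d|\le s$, and it gives a solution when $|d|=s$. Monotonicity allows us to eliminate $d$.

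LEMMA 2.1. *Let $(M,N,C)$ be a monotone triple and let $(\bar s,\bar d)$ satisfy (2). Then there is an affine map $T(s)=Qs+c$ on $R^n$, with $\|Q\|\le1$ and $T(\bar s)=\bar d$, such that $(s,T(s))$ satisfies (2) for every $s$.*

*Proof.* If $(M-N)a+(M+N)b=0$, then $(\bar s+a,\bar d+b)$ also satisfies (2). So (1) gives $(a+b)^T(a-b)\ge0$, that is, $\|b\|\le\|a\|$. Taking $a=0$ shows that the square matrix $M+N$ is nonsingular. Put $Q\equiv(M+N)^{-1}(N-M)$. For every $a$ we may take $b=Qa$. Therefore $\|Q\|\le 1$, and $T(s)\equiv\bar d+Q(s-\bar s)$ is as required. □

It remains to pass from the inequality $|T(s)|\le s$ to the corresponding equation.

PROPOSITION 2.2. *Let $T(s)=Qs+c$, where $Q\in R^{n\times n}$ and $\|Q\|\le1$. If $|T(\bar s)|\le\bar s$ for some $\bar s$, then $|T(s)|=s$ for some $s$.*

*Proof.* The map $s\mapsto|T(s)|$ is nonexpansive. By the contraction principle, for each integer $k\ge1$ there is a vector $s^k$ with

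$$|T(s^k)|=(1+1/k)\,s^k. \tag{3}$$

Any accumulation point of $\{s^k\}$ solves $|T(s)|=s$. Suppose there is none. Then $\|s^k\|\to\infty$, and along a subsequence

$$s^k/\|s^k\|\to h,\qquad T(s^k)/\|s^k\|\to g\equiv Qh.$$

By (3), $|g|=h$, so $g$ and $h$ are both unit vectors. The vector $Q^Tg$ has norm at most one, and its inner product with $h$ is $g^Tg=1$. Thus $Q^Tg=h$, and consequently

$$\varphi(s)\equiv g^TT(s)-h^Ts\quad\text{is constant on } R^n.$$

At $\bar s$ we have

$$\varphi(\bar s)\le h^T|T(\bar s)|-h^T\bar s\le0.$$

On the other hand, for large $k$ in the subsequence, $T(s^k)_j$ has the sign of $g_j$ whenever $g_j\ne0$. For such $k$,

$$\varphi(s^k)=h^T|T(s^k)|-h^Ts^k=\frac1k\,h^Ts^k,$$

which is eventually positive because $h^Ts^k/\|s^k\|\to1$. This is a contradiction. □

*Remark.* The vector $\bar s$ enters only through the inequality $\varphi(\bar s)\le0$. Without it, the proof yields either a solution of $|T(s)|=s$ or a vector $g$ with $Q^Tg=|g|$ and $g^Tc>0$. Such a $g$ certifies that $|T(s)|\le s$ is infeasible. The argument thus constructs the certificate for which one would otherwise invoke Farkas' lemma.

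**3. Monotone Problems.** We can now prove Theorem 3.1 of [13].

THEOREM 3.1. *Let $M,N\in R^{n\times n}$ and let $C\subseteq R^n$ be a polyhedron. If $(M,N,C)$ is a monotone triple and $\mathrm{FEA}\ne\emptyset$, then*

*(a) the function $x^Ty$ is convex on* FEA;

*(b)* SOL *is a nonempty polyhedron.*

*Proof.* On the segment joining two feasible points $(x,y)$ and $(x',y')$, the function is a polynomial of degree at most two in the segment parameter. Its quadratic coefficient is $(x-x')^T(y-y')\ge0$. This proves (a).

Write a feasible point as $(\bar s+\bar d,\bar s-\bar d)$ and take $T$ from Lemma 2.1. Then $|T(\bar s)|=|\bar d|\le\bar s$, so Proposition 2.2 provides an $s$ with $|T(s)|=s$. The pair $(s+T(s),\,s-T(s))$ belongs to SOL.

For any two solutions $(x,y)$ and $(x',y')$, condition (1) reads $x^Ty'+y^Tx'\le0$. Since all four vectors are nonnegative,

$$x^Ty'=y^Tx'=0. \tag{4}$$

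Let $J$ be the set of indices $j$ such that $x_j>0$ in at least one solution. Then

$$\mathrm{SOL}=\{(x,y)\in\mathrm{FEA}:\ y_j=0\ \text{ for } j\in J,\quad x_j=0\ \text{ for } j\notin J\}. \tag{5}$$

Indeed, every solution satisfies these equations by (4) and the definition of $J$, and every feasible point satisfying them is complementary. The right-hand side of (5) is a polyhedron. □

The proof of (a) is that of [13]. Formula (5) is the face property of Adler and Gale [1], obtained here by the usual cross complementarity argument; see [6].

*Remark.* The hypotheses of Theorem 3.1 force $C$ to be a single point. Since $M+N$ is nonsingular, each element of $C$ equals $(M-N)\bar s+(M+N)d$ for some $d$, and (1) then gives $d=\bar d$. A feasible monotone XLCP is therefore a horizontal LCP.

Equation (4) also leads at once to the error bound of [13, Corollary 3.4]. For this we quote Hoffman's theorem [10]: if $P=\{z:Az\le b\}$ is nonempty, there is a $\sigma>0$ such that $\mathrm{dist}(z,P)\le\sigma\|\max(Az-b,0)\|$ for all $z$.

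COROLLARY 3.2. *Let $(M,N,C)$ be a monotone triple having a solution $(\bar x,\bar y)$ with $\bar x+\bar y>0$. Then there is a $\sigma>0$ such that $\mathrm{dist}((x,y),\mathrm{SOL})\le\sigma x^Ty$ for all $(x,y)\in\mathrm{FEA}$.*

*Proof.* Put $\ell(x,y)\equiv x^T\bar y+y^T\bar x$. By (4), $\ell$ vanishes on SOL. A feasible point with $\ell\le0$ is complementary, because $\bar x_j>0$ or $\bar y_j>0$ for each $j$. Hence SOL is obtained from FEA by adding the single inequality $\ell\le0$. By (1), $0\le\ell(x,y)\le x^Ty$ on FEA, and Hoffman's theorem finishes the proof. □

**4. Finite Termination of the SLP Algorithm.** This section is independent of the preceding two, and $M$ and $N$ may now be rectangular. We treat the sequential linear programming (SLP) algorithm of [13], whose finiteness is deduced there from two theorems of Bennett and Mangasarian [2]. The proof below condenses their reasoning into one compactness argument.

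Assume $\mathrm{FEA}\neq\emptyset$. For $z=(x,y)\in R^{2n}$, let $f(z)\equiv x^Ty$ and

$$\gamma(z)\equiv\max\{\nabla f(z)^T(z-w): w\text{ is a vertex of FEA}\}.$$

The function $\gamma$ is continuous. If $z$ is feasible, then $\nabla f(z)=(y,x)\ge0$, so the linear function $w\mapsto\nabla f(z)^Tw$ attains its minimum over FEA at a vertex. It follows that $\gamma(z)\ge0$. By linear programming duality, $\gamma(z)=0$ exactly when $z$ is a KKT point of the problem of minimizing $f$ over FEA.

Given a feasible $z^i$, the algorithm selects a vertex $w^i$ attaining $\gamma(z^i)$. It stops if $\gamma(z^i)=0$. Otherwise it takes for $z^{i+1}$ a minimizer of $f$ on the segment from $z^i$ to $w^i$.

THEOREM 4.1. *Suppose that every KKT point of $f$ on* FEA *lies in* SOL. *If $z^0\in\mathrm{FEA}\setminus\mathrm{SOL}$, then some vertex $w^i$ selected by the algorithm lies in* SOL.

*Proof.* Suppose not. Let $K$ be the convex hull of $z^0$ and the finitely many distinct vertices selected. This compact subset of FEA contains all the iterates. For a convex combination of nonnegative points $p^j$ we have $f(\sum_j\lambda_jp^j)\ge\sum_j\lambda_j^2f(p^j)$, so $f>0$ on $K$. Thus $K$ contains no KKT point, and $\gamma\ge\delta$ on $K$ for some $\delta>0$. In particular, the algorithm never stops.

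Choose $B\ge\delta$ such that $f(w-z)\le B$ for all $w,z\in K$, and put $\tau\equiv\delta/(2B)\in(0,1)$. Then

$$f(z^{i+1})\le f(z^i+\tau(w^i-z^i))=f(z^i)-\tau\gamma(z^i)+\tau^2f(w^i-z^i)\le f(z^i)-\frac{\delta^2}{4B}$$

for every $i$. This is impossible, since $f\ge0$ on FEA. □

*Remark.* The condition $z^0\notin\mathrm{SOL}$ does not appear in [13, Theorem 4.1]. It excludes only a start that already solves the problem, but it cannot be dropped. Take $n=1$, $Mx-Ny=(x-y,\,x)$ and $C=\{0\}\times[0,1]$. Then FEA is the segment from $(0,0)$ to $(1,1)$, and the origin is the only KKT point. Started at the origin, the algorithm may select the noncomplementary vertex $(1,1)$ and stop.
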